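# Bit Collapse in Uncoupled Discrete Hashing via a Sharp Hamming Decoupling Inequality

Claude

*Autonomous unpublished manuscript*

Deep Uncoupled Discrete Hashing (DUDH) fits query and database codes to the freely chosen codes of a small similarity-transfer set. In this article, we ask how many classes such a set can keep apart when its loss is minimized. For $c$-bit codes and equally frequent classes, the largest number of classes that some minimizer of the database-transfer loss separates is $(4+o(1))c/\log_2 c$, although $2^c$ codewords are available. The cause is that most bits become constant. With $K\ge4$ equally frequent classes, we determine all global minimizers whenever a $K\times\lfloor 4c/K\rfloor$ orthogonal array exists. Exactly $\lfloor 4c/K\rfloor$ bits vary, with one fewer also possible when $4c/K$ is an integer. For the full DUDH objective, at most $(4+\delta)c/K+1/4$ database bits vary at a minimizer, provided that $K$ is large, the classes are nearly balanced, the query terms are light, and the network can output constants. The main tool is a sharp inequality between coupled and independent Hamming distances. Our results concern global minimizers, and we show that the alternating updates can also have fixed points without collapse.

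CCS Concepts: • **Information systems** → **Image search**

Additional Key Words and Phrases: Deep hashing, similarity-transfer, global minimizers, orthogonal arrays

## 1 INTRODUCTION

Supervised hashing assigns short binary codes to images so that Hamming ranking returns images with the right label. A common training target asks the inner product of two $c$-bit codes to be $c$ for similar images and $-c$ for dissimilar ones [4, 7].

DUDH [11] applies this target indirectly. It samples a small similarity-transfer set and gives its images their own codes. Queries and database images are both fitted to these codes, and are then compared with each other at retrieval time. No term of the objective ties the code of a transfer image to the database code of the same image. This raises a question that, to our knowledge, has not been asked: *how many bits does the transfer set actually pass on, and how many classes can those bits separate?*

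With $K$ equally frequent classes, only a fraction $1/K$ of the pairs are similar. Giving every database image one code, and every transfer image the opposite code, fits all the other pairs exactly. Making $a$ of the bits balanced and uncorrelated across classes adds $a(a+1)$ to the mean loss and subtracts $8ca/K$, which favors $a\approx4c/K$. The difficulty is to show that nothing else does better, including unbalanced bits, negatively correlated bits, and bits used by only a few classes. The main contributions are as follows:

- We prove a sharp inequality on the Hamming cube that bounds the distance of a coupled pair by the distance of an independent pair, and we find all equality cases.
- For balanced data, we determine all minimizers whenever a suitable orthogonal array exists. For example, with 100 classes and 48 bits, 47 bits are constant in every minimizer.
- We extend the upper bound on varying bits to the full objective with many, nearly balanced classes and light query terms. For a balanced database, a random transfer set of size $O(K\log K)$ is balanced enough.
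- We deduce that the class capacity on balanced data is $(4+o(1))c/\log_2c$, and we analyze two ways of rebalancing the loss.

Section 2 reviews earlier work. Section 3 states the main results, and Section 4 gives their consequences for retrieval and training. Section 5 concludes. The main proofs are in the appendix.

## 2 RELATED WORKS

**Asymmetric hashing.** Neyshabur et al. [9] show that using different codes on the two sides can greatly shorten the code needed to represent a similarity by thresholding. ADSH [4] fits two code matrices by squared loss and links them by a consistency term. It also reweights dissimilar pairs as an empirical measure against imbalance. The objective stated for DUDH [11] has no such weights and leaves the transfer codes unlinked. The theorem in [11] concerns the update of the transfer codes with the other variables fixed.

**Optimal codes.** Koutaki et al. [5] solve a simplified supervised hashing model by Hadamard codes when $c\ge K$ is a power of two. One factor in their model is a real classifier, whereas both factors here are binary. The dead bits of Zhao et al. [12] are network outputs trapped by a saturated activation. Our constant bits come from the objective itself.

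The closest structural result is due to Lee et al. [6]. They study the sigmoid contrastive loss on real unit vectors whose dimension is at least the number of pairs. Their optimal embeddings combine a shared simplex with one coordinate that is constant and opposite on the two sides. Bangachev et al. [1] prove a related separation of the two sides in lower dimensions. A real embedding can shrink its informative part without merging any classes. A binary code cannot be rescaled, and we show that it gives up whole bits instead.

**Distance inequalities.** Let $(X,Y)$ be any random pair in $\ell_1$, and let $Y'$ be an independent copy of $Y$. Theorem 1.2 of Naor and Oleszkiewicz [8], with $p=2$ and $q=1$, yields
$$\mathbb E\|X-Y\|_1^2\le6\,\mathbb E\|X-Y'\|_1^2$$
by the triangle inequality. On the Hamming cube we obtain the optimal constant 4, together with the lower-order term that fixes the exact number of bits. One step of our proof uses the sum-of-squares argument behind the Welch bound [10].

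## 3 OPTIMAL CODES OF UNCOUPLED HASHING

### 3.1 Problem Definition

There are $n$ database images and $t$ transfer images, with code matrices $V\in\{\pm1\}^{n\times c}$ and $W\in\{\pm1\}^{t\times c}$. Their rows are $v_i$ and $w_j$. Each image belongs to one of $K$ classes. We set $\widetilde S_{ij}=1$ for images of the same class and $\widetilde S_{ij}=-1$ otherwise. The *database-transfer loss* is
$$L(V,W)=\|VW^T-c\widetilde S\|_F^2. \tag{1}$$

The query set $\Omega$ consists of $m$ database images, and $\widehat S$ is its similarity matrix with the transfer set. Let $P\in[-1,1]^{m\times c}$ be the network outputs on the queries. For $\lambda,\gamma\ge0$, the full objective of [11] is
$$J(V,W,P)=L(V,W)+\lambda\|PW^T-c\widehat S\|_F^2+\gamma\|V_\Omega-P\|_F^2. \tag{2}$$

We write $d$ for Hamming distance and put $\kappa=c/K$. We also use the following terms.

- A set of images is *$\varepsilon$-balanced* if every class has a share between $(1-\varepsilon)/K$ and $(1+\varepsilon)/K$. It is *balanced* if $\varepsilon=0$.
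- A bit is *live* if its column in $V$ is not constant.
- $V$ *separates* the classes if no code is shared by two classes.
- A $K\times a$ *design* is a sign matrix whose columns have zero sum and are pairwise orthogonal. For $a\ge2$ this is a two-level orthogonal array of strength two [2]. We allow $a=0$.

### 3.2 Overview

Negating the transfer codes turns the loss into a problem about distances. With $x_j=-w_j$,
$$(v_i\cdot w_j+c)^2=4d(v_i,x_j)^2,\qquad (v_i\cdot w_j-c)^2=4\bigl(c-d(v_i,x_j)\bigr)^2. \tag{3}$$
The loss therefore wants $v$ and $x$ to be close for dissimilar pairs and far apart for similar pairs. On balanced data, a random similar pair has the same marginals as an independent pair. We need to know how much a coupling can increase a Hamming distance.

### 3.3 Hamming Decoupling Inequality

**Theorem 3.1.** *Let $(v,x)$ be a random pair in $\{\pm1\}^c\times\{\pm1\}^c$, and let $(v',x')$ be an independent copy. Then*
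$$\mathbb E\bigl[d(v,x)\,(d(v,x)+1)\bigr]\le4\,\mathbb E\,d(v,x')^2. \tag{4}$$
*Equality holds if and only if, for some fixed set $\Delta$ of coordinates, the following hold almost surely. Outside $\Delta$, both $v$ and $x$ equal one fixed vector. On $\Delta$, we have $x=-v$, and the coordinates of $v$ have mean zero and are pairwise uncorrelated.*

The proof is in Appendix A. Taking $v$ uniform and $x=-v$, with $c\to\infty$, shows that the constant 4 cannot be lowered even if the linear term is dropped.

### 3.4 Minimizers on Balanced Data

**Theorem 3.2.** *Let $K\ge4$, and let the database and the transfer set be balanced. Put $a=\lfloor4c/K\rfloor$ and assume that a $K\times a$ design exists. Then*
$$\min L=nt\,\bigl[a(a+1)-8\kappa a+4\kappa c\bigr].$$
*A pair $(V,W)$ is a minimizer if and only if there is a set $\Delta$ of bits such that:*

1. *$|\Delta|=a$, or $4c/K$ is an integer and $|\Delta|=a-1$;*
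2. *outside $\Delta$, all database codes equal one vector and all transfer codes equal its negative;*
3. *on $\Delta$, all database and transfer images of class $k$ carry row $k$ of one $K\times|\Delta|$ design.*

*If also the query set is balanced, $\gamma>0$, and $P$ ranges over all sign matrices, then the minimizers of $J$ are these pairs with $P=V_\Omega$.*

The proof is in Appendix B. When $K>4c$ the design assumption is empty, and every minimizer gives the whole database a single code.

Designs are easy to obtain. A normalized Hadamard matrix of order $K$ gives one for every $a<K$, and designs with the same number of columns can be stacked. We will also use the following standard construction.

**Lemma 3.3.** *Let $a\ge1$, and let $N$ be the least power of two exceeding $a$. If $N$ divides $K$, there is a $K\times a$ design with only $N$ distinct rows. If also $K\le2^a$, there is one with $K$ distinct rows.*

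*Proof.* Write $N=2^s$, so that $s\le a<N$. Choose distinct nonzero $\alpha_1,\dots,\alpha_a\in\mathbb F_2^s$ that include a basis. The vectors $((-1)^{\alpha_l\cdot\xi})_{l\le a}$, for $\xi\in\mathbb F_2^s$, form a subgroup of $\{\pm1\}^a$ of order $N$. Its elements are the rows of a design, and so are those of each of its $2^a/N$ cosets. Stack $K/N$ equal cosets for the first claim and $K/N$ different cosets for the second. ∎

### 3.5 Minimizers with Sampled Transfer Sets

A sampled transfer set is only nearly balanced, and a network cannot produce arbitrary outputs. The next theorem allows for both and needs no design.

Let $P$ range over a closed set $\mathcal P\subseteq[-1,1]^{m\times c}$ that contains every matrix in this cube with identical rows. The closure of the outputs of any network ending in an affine layer and $\tanh$ has this property.

**Theorem 3.4.** *For every $\delta>0$ there is $\varepsilon>0$, depending only on $\delta$, with the following property. Suppose that the database, transfer and query sets are $\varepsilon$-balanced, and that*
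$$K\ge1/\varepsilon,\qquad(1+\lambda)m\le\varepsilon n,\qquad\gamma\le t/4.$$
*Then every global minimizer of $J$ has at most*
$$(4+\delta)\frac cK+\frac14$$
*live bits. This includes the case without queries, where $J=L$.*

The proof is in Appendix C. By the Chernoff bound, which also holds without replacement [3], a uniform sample of size at least $3\varepsilon^{-2}K\ln(2K/\beta)$ from a balanced database is $\varepsilon$-balanced with probability at least $1-\beta$. The theorem thus applies from $t=O(K\log K)$ onward. Enlarging the transfer set does not remove the collapse.

### 3.6 Analysis on Class Capacity

Let $K^*(c)$ be the largest $K$ for which, on some balanced database and transfer set, some minimizer of $L$ separates the classes.

**Theorem 3.5.** *As $c\to\infty$,*
$$K^*(c)=(4+o(1))\frac{c}{\log_2c}.$$

*Proof.* Fix $\delta>0$. Suppose that $c$ is large and that a minimizer separates $K\ge c/\log_2c$ classes. Separation requires at least $\log_2K$ live bits. Theorem 3.4 gives
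$$K(\log_2K-1/4)\le(4+\delta)c.$$
Since $\log_2K\ge(1-o(1))\log_2c$ and $\delta$ is arbitrary, the upper bound follows.

For the lower bound, put $b=\lceil\log_2c\rceil$ and let $N_0$ be the least power of two exceeding $2b$. Take $K$ to be the largest multiple of $N_0$ that is at most $4c/b$. Then $K=(4-o(1))c/\log_2c$. For large $c$, the integer $a=\lfloor4c/K\rfloor$ lies in $[b,2b]$, and $K\le c\le2^a$. Lemma 3.3 supplies a design with distinct rows, and Theorem 3.2 turns it into a separating minimizer. ∎

Under the assumptions of Theorem 3.4, the same upper bound holds for the full objective.

## 4 CONSEQUENCES FOR RETRIEVAL AND TRAINING

All statements and numbers in this section are derived analytically. We report no training experiments.

### 4.1 Retrieval Accuracy

No query network can compensate for collapsed database codes.

**Proposition 4.1.** *Suppose that the database uses at most $M$ codes and that ties in the Hamming ranking are broken uniformly at random. For every query encoder and every cutoff, the expected precision, averaged equally over the query classes, is at most $M/K$.*

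*Proof.* Group the database images by code, and let $f_k$ be the largest share that class $k$ has in any group. Each rank is filled uniformly from a union of groups, so it holds class $k$ with probability at most $f_k$. The shares in each group sum to one, so $\sum_kf_k\le M$. ∎

Table 1 combines this with Theorem 3.2. The required designs come from Hadamard matrices of orders 4 and 20.

**Table 1. Live Bits of Every Minimizer of $L$ on Balanced Data, with the Precision Bound in Parentheses When It Is Below One**

| Classes | 12 bits | 24 bits | 32 bits | 48 bits | 64 bits |
|---|---|---|---|---|---|
| 20 | 2 (0.20) | 4 (0.80) | 6 | 9 | 12 |
| 100 | 0 (0.01) | 0 (0.01) | 1 (0.02) | 1 (0.02) | 2 (0.04) |
| 1,000 | 0 (0.001) | 0 (0.001) | 0 (0.001) | 0 (0.001) | 0 (0.001) |

The single-label benchmarks in [11] have $K=10$ and $c\ge12$, so $K\log_2K<4c$ there. Our results do not conflict with the accuracies reported on them.

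### 4.2 Global Minimizers vs. Fixed Points

The alternating updates of [11] need not reach a global minimizer. With the query terms dropped, they set $W=\operatorname{sign}(\widetilde S^TV)$ and then minimize $L$ over $V$ one bit at a time.

**Proposition 4.2.** *On balanced data, suppose that a $K\times c$ design exists. Give every image the row of its class, in both $V$ and $W$. This pair has $c$ live bits and is fixed by both updates. Its loss exceeds that of constant opposite codes by a factor greater than $K/4-1$.*

*Proof.* The columns have zero sum, so $\widetilde S^TV=(2n/K)W$ and $\widetilde SW=(2t/K)V$. The first identity shows that $W$ is fixed. Since $W^TW=tI$, minimizing $L(\cdot,W)$ amounts to maximizing the inner product with $\widetilde SW$, whose unique solution is $V$. By Equation (7) in Appendix B, the two losses are $nt[c(c+1)-4c^2/K]$ and $4ntc^2/K$. ∎

With many classes, a better optimizer can therefore produce much worse codes.

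### 4.3 Impact of Rebalancing

The rebalancing suggested in [4] can be applied in two ways. The first multiplies the terms of $L$ for similar pairs by $\omega\ge1$. Call this loss $L_\omega$.

**Proposition 4.3.** *On balanced data with $K\ge4$, put*
$$a^*=\frac{4\omega c+2\omega-2}{K+4\omega-4},\qquad a=\min(c,\lfloor a^*\rfloor).$$
*If a $K\times a$ design exists, the minimizers of $L_\omega$ are the pairs satisfying conditions 2 and 3 of Theorem 3.2 with $|\Delta|=a$. The size $a-1$ is also allowed when $a=a^*$.*

Appendix B proves this as well. The choice $\omega=K-1$ gives similar and dissimilar pairs equal total weight. Then $a^*\ge4c/5$, and $a^*\to(4c+2)/5$ as $K\to\infty$, so about one fifth of the bits stay constant. For large $c$ and $K=2^{\lfloor4c/5\rfloor}$, Lemma 3.3 gives a separating minimizer. It also gives a minimizer with at most $2c$ codes. This weighting thus permits exponentially many classes to be separated, but does not force it.

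The second way replaces the target $-c$ by $-c/(K-1)$.

**Proposition 4.4.** *On balanced data with even $c$ and $K\ge2$, consider any minimizer for this target. The mean of $v_i\cdot w_j$ over similar pairs exceeds its mean over all pairs by at most $2c^2/(K-1)$.*

*Proof.* The target matrix is $B_{ij}=c'(\mathbf 1[\widetilde S_{ij}=1]-1/K)$, where $c'=cK/(K-1)$. Its operator norm is $\sigma=c'\sqrt{nt}/K$. Since $c$ is even, $VW^T=0$ is feasible. A minimizer $G=VW^T$ has rank at most $c$, and hence
$$\|G\|_F^2\le2\langle G,B\rangle\le2\sqrt c\,\sigma\|G\|_F.$$
It follows that $\langle G,B\rangle\le2c\sigma^2$. The stated difference of means equals $K\langle G,B\rangle/(c'nt)$, which is at most $2c^2/(K-1)$. ∎

Recentering alone therefore leaves a vanishing gap in these inner products when $K\gg c^2$.

### 4.4 Multi-Label Similarities

A weaker conclusion holds without any class structure.

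**Proposition 4.5.** *Let $\widetilde S$ be any sign matrix in which at most a fraction $\rho>0$ of each row and each column is positive. At every minimizer of $L$, the mean Hamming distance between two independent uniformly chosen database codes is at most $8\rho c$.*

*Proof.* Put $d_{ij}=d(v_i,-w_j)$, and let $\mu$ be its mean. Give each similar pair mass $1/(\rho nt)$. The marginals of this measure are at most uniform, so it can be completed to a coupling of the uniform marginals. By Equation (6) in Appendix A, the sum of $d_{ij}$ over similar pairs is at most $2\rho\mu nt$.

Comparison with constant opposite codes, using Equation (3), gives
$$\mu^2\le\frac1{nt}\sum_{i,j}d_{ij}^2\le\frac{2c}{nt}\sum_{\widetilde S_{ij}=1}d_{ij}\le4\rho c\mu.$$
Thus $\mu\le4\rho c$, and the triangle inequality finishes the proof. ∎

## 5 CONCLUSIONS

Free similarity-transfer codes allow constant opposite bits to fit the many dissimilar pairs. On balanced single-label data with many classes, the optimum keeps at most about $4c/K$ live bits, and the class capacity is $(4+o(1))c/\log_2c$. Weighting the similar pairs restores most bits, although it leaves ties between separating and non-separating codes. We have not determined the minimizers for strongly imbalanced or multi-label data, or which fixed point training reaches from a random start.

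## APPENDIX

## A PROOF OF THEOREM 3.1

Put
$$y=\frac{v-x}2,\qquad z=\frac{v+x}2,\qquad r=d(v,x)=\|y\|_2^2.$$
The vectors $y$ and $z$ have entries in $\{0,\pm1\}$ and complementary supports. Primes refer to the independent copy. We prove a stronger statement, which is needed in Appendix C.

**Lemma A.1.** *There is a random variable $R\ge0$ such that*
$$4\mathbb E\,d(v,x')^2=\mathbb E\,r(r+1)+2\bigl\|\mathbb E[\sqrt r\,y]\bigr\|_2^2+\sum_{l\ne l'}(\mathbb E\,y_ly_{l'})^2+\mathbb ER. \tag{5}$$
*We have $R=0$ exactly when $z=z'$. If $z\ne z'$ and $|r-r'|\ne2$, then $R\ge3/4$.*

*Proof.* Let $h$ be the size of the symmetric difference of the supports of $y$ and $y'$. Define
$$u=\|z-z'\|_1,\quad d_1=d(v,x'),\quad d_2=d(v',x),\quad T=d_1+d_2,\quad Y=\sqrt{rr'}+y\cdot y'.$$
Then $|r-r'|\le h\le u$, and $Y\ge0$ by Cauchy–Schwarz.

A coordinate in the supports of both $y$ and $y'$ contributes $1+y_ly'_l$ to $T$ and nothing to $u$. Every other coordinate contributes $|z_l-z'_l|$ to both. Thus $T-u$ is a nonnegative even integer, and
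$$T=\frac{r+r'-h}2+y\cdot y'+u.$$
It follows that
$$T-Y=\frac{(\sqrt r-\sqrt{r'})^2}2+u-\frac h2\ge\frac u2.$$
Since $Y\ge0$ and $T\ge u$, we obtain
$$T^2-Y^2\ge Tu-\frac{u^2}4\ge\frac{3u^2}4,$$
and the first inequality is strict if $r\ne r'$.

Now define
$$R=(T^2-Y^2)+(d_1-d_2)^2-\frac h2-\frac{(r-r')^2}2.$$
There are four cases.

- If $u=0$, then $h=0$, $r=r'$ and $T=Y$. Both $d_1$ and $d_2$ count the coordinates with $y_l=y_l'\ne0$. Hence $R=0$.
- If $u=1$, then $T$ is odd, so $(d_1-d_2)^2\ge1$. Hence $R\ge\frac34+1-\frac12-\frac12=\frac34$.
- If $u=2$ and $|r-r'|\le1$, then $R\ge3-1-\frac12$. If $u=2$ and $|r-r'|=2$, strictness gives $R>3-1-2=0$.
- If $u\ge3$, then $R\ge u^2/4-u/2\ge3/4$.

It remains to take expectations. We have $\mathbb E[T^2+(d_1-d_2)^2]=4\mathbb E\,d(v,x')^2$. With $p_l=\mathbb E\,y_l^2$, independence gives
$$\mathbb EY^2=(\mathbb Er)^2+2\bigl\|\mathbb E[\sqrt r\,y]\bigr\|_2^2+\sum_lp_l^2+\sum_{l\ne l'}(\mathbb E\,y_ly_{l'})^2,$$
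$$\tfrac12\mathbb Eh=\sum_lp_l(1-p_l),\qquad\tfrac12\mathbb E(r-r')^2=\mathbb Er^2-(\mathbb Er)^2.$$
Adding these and using $\sum_lp_l=\mathbb Er$ proves Equation (5). ∎

Inequality (4) follows at once. Equality requires $z$ to be constant. Let $\Delta$ be its zero set. Then $r=|\Delta|$ is constant, and the two remaining terms vanish exactly when the coordinates of $y$ have mean zero and are pairwise uncorrelated. This proves Theorem 3.1. ∎

We also record a first-moment identity. Since $2\mathbb E\,d(v,x')=c-\|\mathbb Ez\|_2^2+\|\mathbb Ey\|_2^2$ and $\mathbb Er=c-\mathbb E\|z\|_2^2$,
$$2\mathbb E\,d(v,x')-\mathbb Er=\tfrac12\mathbb E\|z-z'\|_2^2+\|\mathbb Ey\|_2^2\ge0. \tag{6}$$

## B PROOF OF THEOREM 3.2 AND PROPOSITION 4.3

Choose a class uniformly. Within it, choose a database image $i$ and a transfer image $j$ uniformly and independently. Put $(v,x)=(v_i,-w_j)$ and $r=d(v,x)$.

By balance, $(v,x')$ corresponds to a uniformly chosen database-transfer pair, and a fraction $1/K$ of all pairs are similar. Equation (3) and Theorem 3.1 give
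$$\frac{L_\omega}{4nt}=\mathbb E\,d(v,x')^2+\frac1K\mathbb E\bigl[\omega(c-r)^2-r^2\bigr]\ \ge\ \mathbb E\,\psi(r), \tag{7}$$
where
$$\psi(r)=\frac{r(r+1)}4+\frac{\omega(c-r)^2-r^2}K.$$
A direct calculation shows that
$$\psi(r)-\psi(r-1)=\frac{K+4\omega-4}{2K}\,(r-a^*).$$
On $\{0,\dots,c\}$, the function $\psi$ is therefore minimized at $a$, and also at $a-1$ when $a=a^*$.

Thus $L_\omega\ge4nt\,\psi(a)$. Equality holds exactly when Inequality (4) is tight and $r$ minimizes $\psi$. Every similar pair has positive probability, so the equality conditions of Theorem 3.1 are precisely conditions 2 and 3. The assumed design shows that the bound is attained. This proves Proposition 4.3.

For $\omega=1$ we have $a^*=4c/K\le c$, which gives the description and the minimum value in Theorem 3.2. Finally, the same lower bound applies to the query-transfer term, with $m$ in place of $n$. Taking $P=V_\Omega$ attains both bounds and makes the consistency term zero. Every minimizer of $J$ must do the same. ∎

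## C PROOF OF THEOREM 3.4

We first show that a minimizer is nearly optimal for the balanced problem. We then use single-bit changes to show that most nearly constant bits are exactly constant. Assume $\varepsilon\le1/4$. Implied constants are absolute until Section C.4.

### C.1 Near-Optimality

For $A=V$ or $A=P$, with rows $A_i$, put $d_{ij}=(c+A_i\cdot w_j)/2\ge0$. Let $F(A,W)$ be the average over all pairs of
$$d_{ij}^2-2c\,d_{ij}\,\mathbf 1[i\text{ and }j\text{ are similar}].$$
Up to a constant independent of the codes,
$$\frac J{4nt}=F(V,W)+\frac{\lambda m}nF(P,W)+\frac{\gamma}{4nt}\|V_\Omega-P\|_F^2. \tag{8}$$

Draw $(i,j)$ by choosing a class uniformly, as in Appendix B, and let $(i',j')$ be an independent copy. Write
$$D=\mathbb E\,d_{ij},\qquad\mu=\mathbb E\,d_{ij'},\qquad Q=\mathbb E\,d_{ij'}^2.$$
Near balance implies
$$(1-\varepsilon)^2Q-2(1+\varepsilon)^2\kappa D\le F\le(1+\varepsilon)^2Q-2(1-\varepsilon)^2\kappa D. \tag{9}$$
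Equation (6) gives $D\le2\mu\le2\sqrt Q$. This also holds for $P$, because rounding its entries to random signs with the same means preserves $D$ and $\mu$. Hence, for either matrix,
$$F\ge(1-\varepsilon)^2Q-4(1+\varepsilon)^2\kappa\sqrt Q\ge-O(\kappa^2). \tag{10}$$

Let $\varphi(r)=r(r+1)/4-2\kappa r$. Its minimum over the nonnegative integers is attained at $a_0=\lfloor4\kappa\rfloor\le c$, and $\varphi(a_0)\le0$.

For comparison, give each class $a_0$ independent uniform signs, shared by $V$ and $W$. Set the other bits to $+1$ in $V$ and $-1$ in $W$. Then $D=a_0$, and the expected value of $Q$ is at most $a_0(a_0+1)/4+a_0^2/K$. Fix a choice that meets this bound. Let every row of $P$ be $0$ on the $a_0$ bits and $+1$ elsewhere. Then $F(P,W)\le a_0^2/4$ and $\|V_\Omega-P\|_F^2=ma_0$.

By the hypotheses, the right side of Equation (8) is at most $\varphi(a_0)+O(\varepsilon(1+\kappa)^2)$ for this solution. Applying Inequality (10) to the query term of a minimizer, we find that the minimizer satisfies
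$$F(V,W)\le\varphi(a_0)+O(\varepsilon(1+\kappa)^2).$$
From now on, all random variables and moments refer to its pair $(v,x)=(v_i,-w_j)$. Inequalities (10) and (9), in that order, give
$$Q=O((1+\kappa)^2),\qquad Q-2\kappa D\le\varphi(a_0)+O(\varepsilon(1+\kappa)^2). \tag{11}$$

### C.2 Forcing a Bit to Be Constant

**Lemma C.1.** *Let $\Delta$ be a set of $a$ bits, and put $b=\|\mathbb E\,x_\Delta\|_1$. Suppose that $l\notin\Delta$, $\sigma\in\{\pm1\}$ and $\Pr(x_l\ne\sigma)\le q\le1/4$. If*
$$(1-\varepsilon-2q)(a+1-b)>4\sqrt{2qQ}+2(1+\varepsilon)\kappa+\tfrac14, \tag{12}$$
*then every database code has value $\sigma$ in bit $l$.*

*Proof.* Suppose that some fixed database code $v_i$ has $v_{il}=-\sigma$. Let $e(x)$ be its distance from $x$ outside bit $l$, and put $f=2e+1$. Counting only the bits in $\Delta$ gives $\mathbb Ef\ge a+1-b$.

The triangle inequality through an independent copy of $v$ gives $\mathbb E\,d(x,x')^2\le4Q$. Hence
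$$\operatorname{Var}f=2\,\mathbb E\bigl(e(x)-e(x')\bigr)^2\le8Q.$$
For the event $H=\{x_l\ne\sigma\}$, Cauchy–Schwarz yields $\mathbb E[f\mathbf 1_H]\le q\,\mathbb Ef+\sqrt{8qQ}$.

Change $v_{il}$ to $\sigma$, and measure the change in $J$ in units of $4t$. The squared distance to $x$ falls by $f$ outside $H$ and rises by $f$ on $H$. Its average over the transfer set therefore falls by at least
$$(1-\varepsilon)\mathbb E[f\mathbf 1_{H^c}]-(1+\varepsilon)\mathbb E[f\mathbf 1_H]\ge(1-\varepsilon-2q)\mathbb Ef-4\sqrt{2qQ}.$$
The linear term for similar pairs changes by at most $2(1+\varepsilon)\kappa$. The consistency term changes by at most $4\gamma/(4t)\le1/4$. By Inequality (12), $J$ strictly decreases, which is a contradiction. ∎

### C.3 The Case $\kappa\ge\kappa_0$

Here $\kappa_0\ge1$ is a large constant. Put $\eta=\varepsilon+1/\kappa_0$ and $s=2\mu-D\ge0$. Since $\varphi(a_0)\le-4\kappa^2+\kappa+1/4$, Equation (11) becomes
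$$(Q-\mu^2)+(\mu-2\kappa)^2+2\kappa s=O(\eta\kappa^2).$$
Thus
$$s=O(\eta\kappa),\qquad\mu=(2+O(\sqrt\eta))\kappa,\qquad Q=(4+O(\sqrt\eta))\kappa^2.$$

The entries of $z-z'$ are integers, so Equation (6) gives $\mathbb E\|z-z'\|_1\le2s$ and $\|\mathbb Ey\|_2^2\le s$. Choose a value $z^*$ of $z$ with $\mathbb E\|z-z^*\|_1\le2s$. Let $\Delta$ be its zero set and $a=|\Delta|$. Then $|a-D|\le2s$. Using $x=z-y$, we obtain
$$a=(4+O(\sqrt\eta))\kappa,\qquad b\le2s+\sqrt{as}=O(\sqrt\eta\,\kappa).$$

Take $q=1/100$. The left side of Inequality (12) is at least $(3.92-O(\sqrt\eta))\kappa$, and the right side is at most $(3.14+O(\sqrt\eta))\kappa$. For small $\eta$, Lemma C.1 shows that every bit $l\notin\Delta$ with $\Pr(x_l\ne z_l^*)\le1/100$ is constant.

Outside $\Delta$, the event $x_l\ne z_l^*$ implies $z_l\ne z_l^*$. At most $200s$ bits outside $\Delta$ therefore fail this probability condition. The number of live bits is at most $a+200s=(4+O(\sqrt\eta))\kappa$. Fix $\kappa_0$ large enough that, for all sufficiently small $\varepsilon$, this is at most $(4+\delta)\kappa$.

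### C.4 The Case $\kappa<\kappa_0$

Implied constants may now depend on $\kappa_0$. Substituting Equation (5) into Equation (11) shows that the three nonnegative quantities
$$\mathbb E[\varphi(r)-\varphi(a_0)],\qquad\bigl\|\mathbb E[\sqrt r\,y]\bigr\|_2^2,\qquad\mathbb ER$$
are all $O(\varepsilon)$.

Call an integer $r$ *good* if $|r-4\kappa+\frac12|\le\frac34$. Up to an additive constant, $\varphi(r)=\frac14(r-4\kappa+\frac12)^2$, and $|a_0-4\kappa+\frac12|\le\frac12$. Every integer that is not good thus has $\varphi(r)-\varphi(a_0)\ge5/64$. Hence $r$ is good except with probability $O(\varepsilon)$. Two good integers differ by at most one, so Lemma A.1 gives $\Pr(z\ne z')=O(\varepsilon)$.

Let $z^*$ be a most likely value of $z$. Then $p=\Pr(z\ne z^*)=O(\varepsilon)$. Let $\Delta$ be the zero set of $z^*$. For small $\varepsilon$, its size $a$ is good, that is,
$$4\kappa-\tfrac54\le a\le4\kappa+\tfrac14.$$

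On the event $z=z^*$, we have $r=a$ and $x_\Delta=-y_\Delta$. Also $\mathbb E[r\mathbf 1_{z\ne z^*}]\le\sqrt{4pQ}$, by Cauchy–Schwarz and Inequality (4). Therefore
$$b\le\sqrt a\,\bigl\|\mathbb E[y\mathbf 1_{z=z^*}]\bigr\|_2+ap\le\bigl\|\mathbb E[\sqrt r\,y]\bigr\|_2+\sqrt{4pQ}+ap=O(\sqrt\varepsilon).$$

Apply Lemma C.1 to each $l\notin\Delta$, with $\sigma=z_l^*$ and $q=p$. The left side of Inequality (12) is at least $a+1-O(\sqrt\varepsilon)$. The right side is at most
$$2\kappa+\tfrac14+O(\sqrt\varepsilon)\le\tfrac a2+\tfrac78+O(\sqrt\varepsilon).$$
For small $\varepsilon$, every bit outside $\Delta$ is therefore constant. There are at most $a\le4\kappa+1/4$ live bits, which completes the proof. ∎
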